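# Which Function of the Cost Should Be Predicted? Cost-Driven Representation Learning with Arbitrary Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear quadratic Gaussian (LQG) control, a state representation that predicts future costs suffices for optimal control. We ask what remains of this when the linear sensor is replaced by an arbitrary unknown observation channel. The answer depends on which function of the cost is predicted. Predicting the costs, or any finite number of their moments, can force an excess cost linear in the horizon. Predicting any non-affine concave increasing transform, such as a square root or a logarithm, determines the whole belief state for every sensor. For the exponential transform we also give a finite-sample guarantee. With the plant and the sensor both unknown, scalar regressions on single frames yield a policy within $\varepsilon$ of the best history-dependent policy from $(T^d d_u/\varepsilon)^{O(1)}\log|\mathcal F|$ episodes. Here $T$ is the horizon, $d$ and $d_u$ are the state and input dimensions, and $\mathcal F$ is the regression class. The sensor need not satisfy any decodability or observability condition, and observations are never predicted. A lower bound shows that the factor $T^{\Theta(d)}$ cannot be avoided.

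## 1 Introduction

A cost-driven state representation is trained to predict future costs instead of future observations. Tian et al. (2022, 2026) proved that this principle solves LQG control: regressing cumulative costs on the history recovers the Kalman estimate. Their motivation is control from pixels, but their sensor is linear with Gaussian noise. The belief is then Gaussian with a fixed covariance, so its mean is all that a controller needs.

Cameras have blind spots, and what they reveal depends on where the system is. A good controller may therefore move in order to see, which is the *dual effect* (Bar-Shalom and Tse, 1974). Maynard-Zhang et al. (2026) show that certainty-equivalent control can then lose an amount linear in the horizon. The belief in their bilinear model is still Gaussian, so two moments remain a sufficient state.

Existing learning guarantees for rich observations restrict the sensor or supply extra information. Mhammedi et al. (2020) learn the linear quadratic regulator when each frame determines the state exactly, and Song et al. (2024) treat nonlinear dynamics under the same decodability assumption. Mhammedi et al. also show that, without decodability, learning the decoder can take superpolynomially many episodes. Guarantees for general partially observable models assume that observations reveal the state distribution (Uehara et al., 2022; Liu et al., 2023), or that the hidden states are disclosed after each episode (Lee et al., 2023).

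We keep the linear dynamics and the quadratic cost, allow any sensor, and ask:

> *Which functions of the cost, when predicted, give a sufficient state for every sensor?*

Among concave increasing functions, the answer is all of them except the affine ones (Theorem 1). The untransformed cost is thus the exceptional case. With the exponential transform, the optimal dual controller can be learned from a number of episodes that is polynomial in $T$ and $1/\varepsilon$ for each state dimension (Theorem 2). To our knowledge, this is the first such guarantee for linear quadratic control with an unrestricted sensor and no state labels. Its exponent of $T$ is optimal up to a constant factor (Theorem 3).

**Challenges & techniques.** Future inputs translate the point at which the cost is evaluated. A cost predictor is therefore a convolution of the belief with a radial function, and sufficiency becomes a question about that function's spectrum. Related injectivity statements are classical: even powers of a distance are the exceptional ones in Rudin (1976), and see also energy distances (Székely and Rizzo, 2013) and characteristic kernels (Sriperumbudur et al., 2010).

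The finite-sample result must overcome two obstacles. First, Gaussian deconvolution of a density has logarithmic rates in general (Carroll and Hall, 1988). We split each process noise in half, so that control depends only on a smoothed posterior, which can be recovered at a polynomial rate. Second, a predictor trained on random histories need not be accurate on the histories of a good policy. We regress on single frames and combine the results by Bayes' rule. Dividing a posterior by its prior for this purpose is borrowed from discriminative filtering (Bourlard and Morgan, 1994; Burkhart et al., 2020). Our planner adapts the sparse sampling of Kearns et al. (2002) to a buffer of stored frames.

**Implications.** MuZero and DreamerV3 compress their prediction targets with a square root or a logarithm (Pohlen et al., 2018; Schrittwieser et al., 2020; Hafner et al., 2023), in order to control their scale. In our model, compression also changes what the representation must retain. Even the probability that the cost exceeds one fixed threshold, as a function of future inputs, determines the belief. The transform affects only the supervision, and the policy still minimizes the original expected cost.

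**Notation.** We write $\|v\|_P^2=v^\top Pv$, and $\varphi_S$ for the density of $\mathcal N(0,S)$. For a matrix, $\|\cdot\|$ is the operator norm. For a signed measure, it is the total mass of the absolute value. The Fourier transform of $f$ is $f^\wedge$.

## 2 Problem setup

Consider the system

$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t\sim q_t(\cdot\mid x_t),\tag{2.1}$$

with $x_t\in\mathbb R^d$, $u_t\in\mathbb R^{d_u}$, and independent $x_0\sim\mathcal N(0,\Sigma_0)$ and $w_t\sim\mathcal N(0,W_t)$. The *sensor* $(q_t)$ is any sequence of Markov kernels into a standard Borel space $\mathcal Y$. Each *frame* $y_t$ is drawn with fresh randomness. A policy chooses $u_t$ from the history $h_t=(y_{0:t},u_{0:t-1})$ and incurs

$$J(\pi)=\mathbb E\Big[\sum_{t=0}^{T}\|x_t\|_{Q_t}^2+\sum_{t=0}^{T-1}\|u_t\|_{R_t}^2\Big].$$

Let $J^*$ be the infimum over all policies, including randomized ones.

The sensor and the *plant* $\theta=(\Sigma_0,(A_t,B_t,W_t,Q_t)_t)$ are unknown. Training episodes reveal frames, inputs and costs. As in Tian et al. (2022), $R_t$ is known, so the *state cost* $\tilde c_t=\|x_t\|_{Q_t}^2$ is observed in training. Training episodes run until time $T+\ell$, where $\ell$ is the controllability index below and $T\ge\max(2,\ell)$. The following assumptions hold on that whole interval. Let $\Phi_{t,s}=A_{t-1}\cdots A_s$, with $\Phi_{t,t}=I$.

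**Assumption 1 (Stability).** $\|\Phi_{t,s}\|\le\alpha\rho^{t-s}$ for $s\le t$, with $\rho<1$.

**Assumption 2 (Controllability).** The matrix $\Gamma_t=[\Phi_{t+\ell,t+1}B_t,\dots,B_{t+\ell-1}]$ satisfies $\Gamma_t\Gamma_t^\top\succeq\nu^2I$, with $\nu>0$.

**Assumption 3 (Regularity).** The matrices $A_t,Q_t,R_t,W_t,\Sigma_0$, their inverses, and $B_t$ have norms at most $\kappa$.

The first two assumptions are those of Tian et al. The third is stronger than theirs, since they allow singular $A_t$, $Q_t$ and $W_t$. The constants $C,C_0,C_1,\dots$ and those in $O(\cdot),\Omega(\cdot),\Theta(\cdot)$ depend only on $(\alpha,\rho,\ell,\nu,\kappa)$. The learner knows these five numbers and $d$.

Replacing $x_t$ by $Q_t^{1/2}x_t$ changes only the constants, so we assume $Q_t=I$ from now on. Write $x_t=\xi_t+\bar x_t$, where $\xi_t$ is the trajectory under zero input and $\bar x_t=\sum_{\tau<t}\Phi_{t,\tau+1}B_\tau u_\tau$. With $\mathbf u_t=u_{t:t+\ell-1}$ and $\Phi_t=\Phi_{t+\ell,t}$,

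$$x_{t+\ell}=\Phi_tx_t+\Gamma_t\mathbf u_t+\zeta_t,\tag{2.2}$$

where $\zeta_t$ is centered Gaussian. Both $\Phi_t$ and $\operatorname{Cov}(\zeta_t)$ have singular values $\Theta(1)$.

*Exploration* means using independent inputs $u_t\sim\mathcal N(0,\sigma^2I)$ with $\sigma^2=C_0T$. Under exploration, let $\Sigma_t=\operatorname{Cov}(x_t)$, and let $\mu_t$ be the law of $y_t$. The eigenvalues of $\Sigma_t$ lie between $\Omega(1)$ and $O(T)$.

### 2.1 Latent model for an arbitrary sensor

Put $V_0=\Sigma_0$ and $V_{t+1}=W_t/2$. Splitting each $w_t$ into two independent halves rewrites (2.1) as

$$s_0=0,\qquad x_t\sim\mathcal N(s_t,V_t),\qquad r_t\sim\mathcal N(A_tx_t,V_{t+1}),\qquad s_{t+1}=r_t+B_tu_t.$$

The sensor now sits between two Gaussian smoothing steps. Define

$$g_t^{s,r}(x)=\frac{\varphi_{V_t}(x-s)\,\varphi_{V_{t+1}}(r-A_tx)}{\varphi_{\Sigma_t}(x)},\qquad k_t(y,r\mid s)=\mathbb E\big[g_t^{s,r}(x_t)\mid y_t=y\big],$$

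where the conditional expectation is taken under exploration.

**Proposition 1.** *Under every policy, the law of $(y_t,r_t)$ given $s_t=s$ and the earlier variables is*

$$\mathsf P_t(dy,dr\mid s)=k_t(y,r\mid s)\,\mu_t(dy)\,dr.$$

*Moreover, with $J_0=\sum_{t=0}^T\operatorname{tr}V_t$,*

$$J(\pi)=J_0+\mathbb E\sum_{t<T}\big(\|u_t\|_{R_t}^2+\|r_t+B_tu_t\|^2\big).$$

*Proof.* The conditional law is $\big[\int\varphi_{V_t}(x-s)\varphi_{V_{t+1}}(r-A_tx)\,q_t(dy\mid x)\,dx\big]dr$. The bracket integrates $g_t^{s,r}(x)$ against $\varphi_{\Sigma_t}(x)q_t(dy\mid x)dx$, which is the exploration law of $(x_t,y_t)$. This gives the first claim. The second follows from $\mathbb E\|x_t\|^2=\mathbb E\|s_t\|^2+\operatorname{tr}V_t$. ∎

## 3 Methodology: Predicting transformed costs

Let $\psi:[0,\infty)\to\mathbb R$ be measurable with at most polynomial growth. The *$\psi$-state* of a history is its table of predictions,

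$$z_t^\psi(\mathbf u)=\mathbb E\big[\psi(\tilde c_{t+\ell})\mid h_t,\text{ inputs }\mathbf u\text{ applied next}\big],\qquad\mathbf u\in\mathbb R^{\ell d_u}.$$

Every representation that supports these predictions determines $z_t^\psi$, and the prediction task forces it to retain nothing more.

**Why not the cost itself?** For $\psi(c)=c$, equation (2.2) shows that $z_t^\psi(\mathbf u)$ equals $\|\Phi_t\mathbb E[x_t\mid h_t]+\Gamma_t\mathbf u\|^2$ plus a term free of $\mathbf u$. It reveals the posterior mean and one further number.

More generally, call a policy *degree-$D$ cost-driven* if $u_t$ depends on the history only through predictions, made at times $0,\dots,t$, of polynomials of degree at most $D$ in the present and future state costs under open-loop inputs. This class covers all policies built on expected cumulative costs. The predictions it uses are functions of posterior moments of order at most $2D$.

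Our algorithm instead learns the single-frame predictor

$$F_t^*(y,\mathbf u)=\mathbb E\big[e^{-\tilde c_{t+\ell}/2}\mid y_t=y,\ \mathbf u_t=\mathbf u\big],$$

defined under exploration. It uses a finite class $\mathcal F$ of functions $\mathcal Y\times\mathbb R^{\ell d_u}\to[0,1]$. For a target accuracy $\varepsilon\in(0,1/2)$, set

$$\Lambda=T^dd_u/\varepsilon,\qquad L=\log\Lambda,\qquad U^2=C_1TL.$$

Any polynomial in $T,d,d_u,1/\varepsilon$, and any factor $e^{O(d)}$, is $\Lambda^{O(1)}$.

**Algorithm 1 (Cost-driven learning with an arbitrary sensor).**

1. Collect $n$ exploration episodes and divide them into three equal batches.
2. Estimate the plant from the inputs and costs of the first batch (§4.5). Call the estimate $\hat\theta$.
3. On the second batch, choose $\hat F_t\in\mathcal F$ for each $t<T$ by least-squares regression of $e^{-\tilde c_{t+\ell}/2}$ on $(y_t,\mathbf u_t)$.
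4. Form the filter (3.1)–(3.2), using the matrices of $\hat\theta$.
5. From the third batch, store $N=\lfloor n/(3T)\rfloor$ frames $y_t^{(i)}$ for each $t<T$, using each episode only once. Return the policy $\hat\pi$ that is greedy for (3.3).

### 3.1 Learning the state representation function

We estimate $k_t$ on the region

$$\mathcal D_t=\{(s,r):\ \|s\|^2_{\Sigma_t^{-1}}\le C_2L,\ \ \|r-A_ts\|^2\le C_2L\}.$$

Lemma 2 supplies explicit weights $a_t^{s,r}$ and a bound $M$, neither of which depends on the sensor. With $\mathbf u\sim\mathcal N(0,\sigma^2I)$, put

$$\hat k_t(y,r\mid s)=\mathbb 1_{\mathcal D_t}(s,r)\cdot\operatorname{clip}_{[0,M]}\mathbb E_{\mathbf u}\big[a_t^{s,r}(\mathbf u)\hat F_t(y,\mathbf u)\big].\tag{3.1}$$

The learned state is an unnormalized density $b_t$ for $r_t$. It starts at $b_0(r)=\hat k_0(y_0,r\mid0)$ and is updated by $b_{t+1}=\mathcal T_t^{u_t,y_{t+1}}b_t$, where

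$$(\mathcal T_t^{u,y}b)(r')=\int\hat k_{t+1}(y,r'\mid r+B_tu)\,b(r)\,dr.\tag{3.2}$$

**Planning without predicting frames.** The planner evaluates an action by reweighting stored frames. Let $\mathcal U$ be a finite net in the ball $\{\|u\|\le U\}$, and let

$$\mathcal C_t(b,u)=\int(\|u\|_{R_t}^2+\|r+B_tu\|^2)\,b(r)\,dr.$$

Starting from $\hat{\mathcal Q}_{T-1}=\mathcal C_{T-1}$, define

$$\hat{\mathcal Q}_t(b,u)=\mathcal C_t(b,u)+\frac1N\sum_{i=1}^N\min_{u'\in\mathcal U}\hat{\mathcal Q}_{t+1}\big(\mathcal T_t^{u,y^{(i)}_{t+1}}b,\ u'\big).\tag{3.3}$$

The policy $\hat\pi$ plays a minimizer of $\hat{\mathcal Q}_t(b_t,\cdot)$ over $\mathcal U$, breaking ties in a fixed order.

## 4 Theoretical guarantees and proofs

Assumptions 1–3 are in force throughout.

**Theorem 1 (Sufficient and insufficient targets).**

*(a) Let $\psi=P+\psi_0$, where $P$ is a polynomial and $\psi_0$ is nondecreasing, nonconstant on $(0,\infty)$, and $o(c)$ as $c\to\infty$. For every sensor, policy and $t<T$, the $\psi$-state almost surely determines the conditional law of $x_t$ given $h_t$. The infimum of $J$ over policies of the form $u_t=\pi_t(z_t^\psi)$ is $J^*$.*

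*(b) There is an absolute constant $T_0$, and for each $D$ a constant $c_D>0$, with the following property. If $T_0\le T\le e^{c_Dd}$, then the plant (4.4) admits a sensor under which every degree-$D$ cost-driven policy has $J(\pi)\ge J^*+Td/10$.*

*In particular, a concave nondecreasing $\psi$ gives a sufficient state for all plants and sensors if and only if it is not affine on $(0,\infty)$.*

**Theorem 2 (Finite-sample guarantee).** *There is a constant $C$ such that the following holds for every sensor and all $\varepsilon,p\in(0,1/2)$. Suppose that each $F_t^*$ is within $\Lambda^{-C}$ of $\mathcal F$ in $L^2$ under exploration. If*

$$n\ge(T^dd_u/\varepsilon)^C\log(|\mathcal F|/p),$$

*then with probability at least $1-p$, Algorithm 1 returns a policy with $J(\hat\pi)\le J^*+\varepsilon$.*

**Theorem 3 (Lower bound).** *There are absolute constants $T_0,c_0>0$ such that the following holds for $T_0\le T\le e^{c_0d}$. The plant (4.4) admits a family of sensors whose predictors $F_t^*$ all lie in one class of size at most $T^{d+1}$. For every learner that uses at most $T^{d/3}$ episodes, some sensor in the family gives $J(\hat\pi)>J^*+Td/10$ with probability at least $1/2$. This holds even if the learner knows the plant, explores adaptively, and sees the hidden states during training.*

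Part (a) covers $\sqrt c$, $\log(1+c)$, $\min(c,1)$, $1-e^{-c/2}$ and $\mathbb 1\{c>1\}$. In Theorem 2 the observation space enters only through $\log|\mathcal F|$, and the allowance for approximation error lets $\mathcal F$ be a cover of a parametric class. Theorems 2 and 3 together give the sample complexity $T^{\Theta(d)}$ at constant accuracy, in the range of Theorem 3. So the polynomial dependence on $d$ that holds for linear or decodable sensors does not extend to all sensors.

We first establish the supporting results and then prove the three theorems.

### 4.1 Proposition on transformed costs

Let $\mathcal B$ be the set of probability measures $\beta$ on $\mathbb R^d$ with $\int e^{\lambda\|x\|}\beta(dx)<\infty$ for all $\lambda$.

**Proposition 2.** *Let $\psi$ be as in Theorem 1(a), and put $f(x)=\psi(\|x\|^2)$. The map that sends $\beta\in\mathcal B$ to the function $\mathbf u\mapsto\int\mathbb Ef(\Phi_tx+\Gamma_t\mathbf u+\zeta_t)\,\beta(dx)$ is injective.*

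*Proof.* We first show that $0$ is an accumulation point of the support of the tempered distribution $f^\wedge$. Suppose that it is not. The spectrum of a polynomial is contained in $\{0\}$, so for $f_0=\psi_0(\|\cdot\|^2)$, some ball around $0$ meets $\operatorname{supp}f_0^\wedge$ at most in $0$.

Take $\chi=|\chi_0|^2$, where $\chi_0^\wedge$ is a smooth bump so narrow that $\chi^\wedge$ is supported in this ball. Normalize so that $\int\chi=1$. Then $\chi$ is a Schwartz function, and it is positive almost everywhere because it is real analytic.

The function $f_0*\chi$ has spectrum in $\{0\}$, so it is a polynomial. It is $o(\|x\|^2)$ and bounded below, so it is constant. By Fatou's lemma as $\|x\|\to\infty$, this constant is at least $\sup\psi_0$. Hence $\int f_0\chi\ge\sup\psi_0$, which forces $f_0=\sup\psi_0$ almost everywhere. This contradicts the assumption that $\psi_0$ is nonconstant on $(0,\infty)$.

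Now suppose that $\beta$ and $\beta'$ have the same image. Let $\varrho$ be the difference between the densities of $\Phi_tx+\zeta_t$ under $x\sim\beta$ and under $x\sim\beta'$. It is a Schwartz function, and $\varrho^\wedge$ is entire. Since $\Gamma_t$ is onto and $f$ is even, $f*\varrho=0$. Thus $\varrho^\wedge$ vanishes on $\operatorname{supp}f^\wedge$.

This support is invariant under orthogonal maps, so it contains spheres whose radii tend to zero. On every line through the origin, the zeros of $\varrho^\wedge$ therefore accumulate, and $\varrho^\wedge=0$. A Gaussian characteristic function has no zeros and $\Phi_t$ is invertible, so $\beta=\beta'$. ∎

### 4.2 Deconvolution bound

The first lemma approximates one Gaussian by a signed mixture of translates of another, which may be wider.

**Lemma 1.** *Let $S$ and $H$ be positive definite with eigenvalues $\Theta(1)$. Choose $\lambda\in(0,1]$ with $\lambda=\Omega(1)$ and $\lambda H\preceq S/2$. For each integer $m\ge0$ there is an even real function $\chi$ with*

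$$\|\chi*\varphi_H-\varphi_S\|_\infty\le e^{O(d)}(1+\lambda)^{-m},\qquad|\chi(v)|\le e^{O(d)}\lambda^{-m}e^{-\|v\|^2_{S^{-1}}/3}.$$

*Proof.* Define

$$\chi^\wedge(\omega)=e^{-\omega^\top S\omega/2}\sum_{j=0}^m\frac{z^j}{j!},\qquad z=\tfrac12\omega^\top H\omega.$$

For real $\omega$, the difference $\varphi_S^\wedge-\chi^\wedge\varphi_H^\wedge$ equals $\varphi_S^\wedge\cdot\Pr(\mathrm{Poisson}(z)>m)$. By Markov's inequality, this probability is at most $(1+\lambda)^{-m}e^{\lambda z}$. The difference therefore lies between $0$ and $(1+\lambda)^{-m}e^{-\|\omega\|_S^2/4}$. Fourier inversion gives the first bound.

At a complex point $\omega+i\omega'$ we have $|z|\le(\|\omega\|_H^2+\|\omega'\|_H^2)/2$ and $|\sum_{j\le m}z^j/j!|\le\lambda^{-m}e^{\lambda|z|}$. Hence

$$|\chi^\wedge(\omega+i\omega')|\le\lambda^{-m}\exp\big(-\tfrac14\|\omega\|_S^2+\tfrac34\|\omega'\|_S^2\big).$$

Shifting the contour in the inversion formula gives $|\chi(v)|\le e^{O(d)}\lambda^{-m}\exp(\tfrac34\|\omega'\|_S^2-v^\top\omega')$. Take $\omega'=\tfrac23S^{-1}v$. ∎

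**Lemma 2.** *Let $C_0$ be large enough, let $t<T$, and let $(s,r)\in\mathcal D_t$. Then $g_t^{s,r}\le M$ for some $M=\Lambda^{O(1)}$. For each $\iota\in(0,1)$ there is a weight $a_t^{s,r}$, determined by the plant, such that $\|a_t^{s,r}\|_\infty\le(\Lambda/\iota)^{O(1)}$ and, under exploration,*

$$\sup_x\Big|\mathbb E\big[a_t^{s,r}(\mathbf u_t)\,e^{-\tilde c_{t+\ell}/2}\mid x_t=x\big]-g_t^{s,r}(x)\Big|\le\iota.\tag{4.1}$$

*Proof.* The function $\log g_t^{s,r}$ is quadratic with Hessian $-E$, where

$$E=V_t^{-1}-\Sigma_t^{-1}+A_t^\top V_{t+1}^{-1}A_t.$$

Since $\Sigma_t\succeq V_t$, the eigenvalues of $E$ are $\Theta(1)$, uniformly in $C_0$.

At $x=s$, the gradient of $\log g_t^{s,r}$ is $\Sigma_t^{-1}s+A_t^\top V_{t+1}^{-1}(r-A_ts)$, which has squared norm $O(L)$. Its value there is at most $O(d)+\frac12\log\det\Sigma_t+\frac12\|s\|^2_{\Sigma_t^{-1}}=O(L)$. So the maximum of $g_t^{s,r}$ is at most $\Lambda^{O(1)}$, and it is attained within distance $O(\sqrt L)$ of $s$. Since $\|s\|^2=O(TL)$, we can write

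$$g_t^{s,r}(x)=Z\,\varphi_S(\Phi_tx-v_*),\qquad S=\Phi_tE^{-1}\Phi_t^\top,\quad Z\le\Lambda^{O(1)},\quad\|v_*\|^2=O(TL).$$

By (2.2), with $H=I+\operatorname{Cov}(\zeta_t)$,

$$\mathbb E[e^{-\tilde c_{t+\ell}/2}\mid x_t=x,\ \mathbf u_t=\mathbf u]=(2\pi)^{d/2}\varphi_H(\Phi_tx+\Gamma_t\mathbf u).$$

The vector $\Gamma_t\mathbf u_t$ is independent of $x_t$ and has covariance $\Xi=\sigma^2\Gamma_t\Gamma_t^\top$, whose eigenvalues are $\Theta(T)$. Choose $C_0$ so that $\Xi\succeq3S$. With $\chi$ from Lemma 1, set

$$a_t^{s,r}(\mathbf u)=(2\pi)^{-d/2}Z\,\frac{\chi(\Gamma_t\mathbf u+v_*)}{\varphi_\Xi(\Gamma_t\mathbf u)}.$$

The expectation in (4.1) is then $Z(\chi*\varphi_H)(\Phi_tx-v_*)$. Hence $m=O(\log(\Lambda/\iota))$ gives (4.1). Finally,

$$\tfrac12\|v\|^2_{\Xi^{-1}}\le\|v+v_*\|^2_{\Xi^{-1}}+\|v_*\|^2_{\Xi^{-1}}\le\tfrac13\|v+v_*\|^2_{S^{-1}}+O(L),$$

and $\det\Xi\le\Lambda^{O(1)}$. The decay of $\chi$ therefore bounds the weight as claimed. ∎

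### 4.3 Truncation and perturbation bounds

Let $\Pi_U$ be the set of deterministic policies $u_t=\pi_t(y_{0:t})$ with $\|u_t\|\le U$. The next lemma limits how far it can pay to travel for information.

**Lemma 3.** *If $C_1$ is large enough, then for every sensor some $\pi\in\Pi_U$ has $J(\pi)\le J^*+2\varepsilon$.*

*Proof.* Let $P_t$ and $K_t$ be the value matrices and gains of the fully observed regulator, and put $\bar R_t=R_t+B_t^\top P_{t+1}B_t$. Comparison with zero control gives $I\preceq P_t\preceq O(1)I$, so $K_t$, $\bar R_t$ and $\bar R_t^{-1}$ have norms $O(1)$. The inequality

$$(A_t+B_tK_t)^\top P_{t+1}(A_t+B_tK_t)\preceq P_t-I$$

shows that the closed loop is uniformly exponentially stable.

Put $v_t=u_t-K_t\bar x_t$. For any policy of finite cost, completing squares gives

$$J(\pi)=J_{\rm LQR}+\mathbb E\sum_{t<T}\|v_t-K_t\xi_t\|^2_{\bar R_t},\tag{4.2}$$

where $J_{\rm LQR}$ is the fully observed optimum.

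Start from a policy with $J\le J^*+\varepsilon$, made deterministic by fixing its random seed. Let $Y=\sum_{t<T}\|K_t\xi_t\|^2_{\bar R_t}$ and $a>0$. At the first time $\tau$ at which the policy proposes $\|v_\tau\|_{\bar R_\tau}>2\sqrt a$, switch to $v_t=0$ for all $t\ge\tau$.

If a switch occurs and $Y\le a$, the original term at time $\tau$ in (4.2) exceeds $a$, while the modified terms from $\tau$ on sum to at most $Y$. So the modification costs at most $\mathbb E[Y\mathbb 1\{Y>a\}]$. Jensen's inequality gives $\mathbb Ee^{cY/T}\le e^{O(d)}$ for some $c=\Omega(1)$. The loss is thus at most $\varepsilon$ for some $a=O(TL)$.

The modified policy has $\|v_t\|=O(\sqrt a)$. By closed-loop stability, $\bar x_t$ and $u_t$ also have norms $O(\sqrt a)$. ∎

Under any policy in $\Pi_U$ we have $\|\bar x_t\|=O(U)$. The total cost, in its original form or in the form of Proposition 1, therefore has second moment at most $\Lambda^{O(1)}$.

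**Lemma 4.** *Let two plants $\theta,\theta'$ satisfy the assumptions, have $Q_t=I$, and share a sensor. Suppose that their corresponding matrices differ by at most $\eta\le1$ in norm. Then their laws of an exploration episode differ by at most $\Lambda^{O(1)}\eta$. If $\pi,\pi'\in\Pi_U$ and $\|\pi_t-\pi_t'\|\le\eta$ everywhere, then $|J_\theta(\pi)-J_{\theta'}(\pi')|\le\Lambda^{O(1)}\eta^{1/2}$.*

*Proof.* Apply the chain rule for relative entropy to the states and frames, together with the inputs in the case of exploration. The sensor and the random inputs contribute zero. The initial state contributes $O(d\eta^2)$. Each Gaussian transition contributes $O(\eta^2)(d+\mathbb E\|x_t\|^2+\mathbb E\|u_t\|^2)$. In both cases, Pinsker's inequality gives $\|\mathbb P-\mathbb P'\|\le\Lambda^{O(1)}\eta$.

For the costs, use $|\int f\,d(\mathbb P-\mathbb P')|^2\le\|\mathbb P-\mathbb P'\|\int f^2d(\mathbb P+\mathbb P')$. The input costs of the two policies differ pointwise by $O(TU\eta)$. ∎

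### 4.4 Simulation and planning bounds

Given laws $\mu_t'$ on $\mathcal Y$, define the model cost

$$\hat J(\pi)=\mathbb E'\sum_{t<T}\mathcal C_t(b_t,u_t),$$

where under $\mathbb E'$ the frames $y_t\sim\mu_t'$ are *independent*.

**Lemma 5 (Simulation).** *Let $C_2$ be large enough. There are $\iota,\delta\ge\Lambda^{-O(1)}$ with the following property. Build $\hat k_t$ from the plant's own matrices, the weights of Lemma 2, and any $\hat F_t$ with $\|\hat F_t-F_t^*\|_{L^1}\le\delta$. Suppose that $\|\mu_t'-\mu_t\|\le\delta$. Then*

$$\iint\hat k_t(y,r\mid s)\,\mu_t'(dy)\,dr\le1+1/T\quad\text{for all }s,$$

*and $|J_0+\hat J(\pi)-J(\pi)|\le2\varepsilon$ for all $\pi\in\Pi_U$.*

*Proof.* We first show that a policy in $\Pi_U$ rarely leaves the regions $\mathcal D_t$. Write $\bar x_t=Gu_{0:t-1}$, so that $\Sigma_t\succeq\sigma^2GG^\top$. For $t\le\ell$ this gives $\|\bar x_t\|^2_{\Sigma_t^{-1}}\le\ell U^2/\sigma^2=O(L)$. For $t\ge\ell$ the same order follows from $\Sigma_t\succeq\sigma^2\nu^2I$ and $\|\bar x_t\|=O(U)$.

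Both $s_t-\bar x_t$ and $r_t-A_ts_t$ are centered Gaussian with covariance of norm $O(1)$. So for large $C_2$, the probability that some $(s_t,r_t)$ lies outside $\mathcal D_t$ is at most $\Lambda^{-\Omega(C_2)}$. Let $\mathsf P_t^\circ=\mathbb 1_{\mathcal D_t}\mathsf P_t$. By Cauchy–Schwarz, we can fix $C_2$ so that replacing $\mathsf P_t$ by $\mathsf P_t^\circ$ in Proposition 1 changes the cost by at most $\varepsilon$.

Next we compare kernels. Under exploration, $\mathbf u_t$ is independent of $y_t$, and $(\mathbf u_t,\tilde c_{t+\ell})$ is independent of $y_t$ given $x_t$. Conditioning (4.1) on $y_t$ therefore gives

$$\big|\mathbb E_{\mathbf u}[a_t^{s,r}(\mathbf u)F_t^*(y,\mathbf u)]-k_t(y,r\mid s)\big|\le\iota\quad\text{on }\mathcal D_t.$$

Clipping cannot increase an error, because $0\le k_t\le M$ there. For fixed $s$, the section of $\mathcal D_t$ has volume at most $\mathsf v:=e^{C_2L}\int e^{-\|r\|^2}dr=\Lambda^{O(1)}$. Thus the kernel $\hat{\mathsf P}_t=\hat k_t\,\mu_t'(dy)\,dr$ satisfies

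$$\sup_s\|\hat{\mathsf P}_t(\cdot\mid s)-\mathsf P_t^\circ(\cdot\mid s)\|\le\gamma:=\mathsf v\big(\iota+(\Lambda/\iota)^{O(1)}\delta+M\delta\big).$$

If $\gamma\le1/T$, the mass bound follows. For any fixed policy, the path measures generated by $\hat{\mathsf P}$ and $\mathsf P^\circ$ then differ, up to any time, by at most $(1+\gamma)^T-1\le2T\gamma$.

On the supports of these measures each stage cost is at most $\bar c=O(TL)$. Unrolling (3.2) shows that $\hat J(\pi)$ is the sum of the stage costs integrated against the path measures of $\hat{\mathsf P}$. The total error is therefore at most $\varepsilon+2T^2\bar c\gamma$. Choose $\iota$ and then $\delta$ so that $\gamma\le\min\{1/T,\ \varepsilon/(2T^2\bar c)\}$. ∎

**Lemma 6 (Planning).** *In the setting of Lemma 5, let the stored frames $y_t^{(i)}\sim\mu_t'$ be independent, and let $\log|\mathcal U|\le\Lambda^{O(1)}$. If $N\ge\Lambda^{C_3}\log(1/p)$ for a large enough $C_3$, then with probability at least $1-p$, we have $\hat J(\hat\pi)\le\hat J(\pi)+\varepsilon$ for all $\mathcal U$-valued $\pi\in\Pi_U$.*

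*Proof.* Define $\mathcal Q_t$ by (3.3) with the average replaced by the $\mu'_{t+1}$-integral, and let $\mathcal V_t=\min_{u\in\mathcal U}\mathcal Q_t(\cdot,u)$. For every $\mathcal U$-valued policy, telescoping gives

$$\hat J(\pi)=\mathbb E'\mathcal V_0(b_0)+\sum_{t<T}\mathbb E'\big[\mathcal Q_t(b_t,u_t)-\mathcal V_t(b_t)\big].\tag{4.3}$$

The brackets are nonnegative, so it suffices to bound their sum for $\hat\pi$.

Write $|b|=\int b$ and $M'=\max(1,M\mathsf v)$. An update multiplies $|b|$ by at most $M'$, and by at most $1+1/T$ on average. The same two bounds hold for $|b_0|$. Hence

$$|b_t|\le(M')^T,\qquad\mathbb E'|b_t|\le3,\qquad0\le\mathcal Q_t(b,u)\le3T\bar c\,|b|.$$

Fix a sequence $y_{0:T-1}$. A *node* of depth $t$ is a filter obtained from $b_0$ by using arbitrary actions in $\mathcal U$ and, at each level $1\le\tau\le t$, either $y_\tau$ or a stored frame $y_\tau^{(i)}$. There are at most $T((N+1)|\mathcal U|)^T$ node–action pairs. A node of depth $t$ is independent of the stored frames of level $t+1$.

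Let $\Delta=\varepsilon/(96T^2)$ and $p'=p\varepsilon/(6T^2\bar c\,(M')^T)$. Apply Hoeffding's inequality and a union bound over the pairs $(b,u)$. With probability at least $1-p'$, the empirical averages of $\mathcal V_{t+1}(\mathcal T_t^{u,y}b)$ and $|\mathcal T_t^{u,y}b|$ are all within $\Delta|b|$ of their means, provided that

$$N\ge\Lambda^{O(1)}\big(T\log((N+1)|\mathcal U|)+\log(T/p')\big).$$

This condition holds for large $C_3$, because $\log(1/p')=O(TL)+\log(1/p)$.

On this event, backward induction gives $|\hat{\mathcal Q}_t-\mathcal Q_t|\le\Delta_t|b|$ at all nodes, where $\Delta_{T-1}=0$ and $\Delta_t=\Delta+(1+2/T)\Delta_{t+1}$. Thus $\Delta_t\le8T\Delta$. The filters visited by $\hat\pi$ along $y_{0:T-1}$ are nodes, so each bracket in (4.3) is at most $16T\Delta|b_t|$.

By Fubini's theorem and Markov's inequality, with probability at least $1-p$ over the stored frames, the sequences for which the event fails have probability at most $p'/p$ under $\mathbb E'$. The sum in (4.3) is then at most

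$$48T^2\Delta+3T^2\bar c\,(M')^Tp'/p=\varepsilon.\qquad∎$$

### 4.5 Plant identification bound

The plant can be identified without any frames. The factorization step below follows Tian et al. (2022). The first $\ell$ states, which past inputs may not excite, are identified through higher cumulants of the costs.

**Lemma 7.** *Let $\eta\in(0,1)$. From the inputs and costs of $\Lambda^{O(1)}\eta^{-2}\log(1/p)$ exploration episodes, one can compute a plant $\hat\theta$ with $Q_t=I$ that has the following property with probability at least $1-p$. After an orthogonal change of coordinates at each time, every matrix of $\theta$ is within $\eta$ of its estimate.*

*Proof.* We first reconstruct the plant from exact cumulants. For jointly centered Gaussian vectors $a,X_1,\dots,X_j$, the diagram formula (Leonov and Shiryaev, 1959) gives

$$\operatorname{cum}(a,\|X_1\|^2,\dots,\|X_j\|^2,a^\top)=2^j\sum\operatorname{Cov}(a,X_{i_1})\operatorname{Cov}(X_{i_1},X_{i_2})\cdots\operatorname{Cov}(X_{i_j},a),$$

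where the sum is over all orderings $(i_1,\dots,i_j)$ of $\{1,\dots,j\}$. Indeed, the connected pairings are exactly the paths joining the two copies of $a$ through all the quadratic terms.

*Times $\tau\ge\ell$.* Stack all the inputs into $u$ and write $\bar x_\tau=G_\tau u$. Then

$$\operatorname{cum}(u,\tilde c_\tau,u^\top)=2\sigma^4G_\tau^\top G_\tau.$$

The matrix $G_\tau$ contains $\Gamma_{\tau-\ell}$ as a block, so its $d$th singular value is at least $\nu$. Factorization determines $G_\tau$ up to an orthogonal matrix, which we absorb into the coordinates of $x_\tau$. Then $A_\tau=G_{\tau+1}G_\tau^\dagger$, and $B_\tau$ is the block of $G_{\tau+1}$ that multiplies $u_\tau$.

Put $t=\tau-\ell$ and $a=\mathbf u_t/\sigma^2$. Then $\operatorname{Cov}(x_\tau,a)=\Gamma_t$ and $\operatorname{Cov}(x_t,a)=0$, so

$$\begin{aligned}\operatorname{cum}(a,\tilde c_\tau,\tilde c_\tau,a^\top)&=8\,\Gamma_t^\top\Sigma_\tau\Gamma_t,\\\operatorname{cum}(a,\tilde c_\tau,\tilde c_\tau,\tilde c_t,a^\top)&=16\,\Gamma_t^\top X\Gamma_t,&X&:=\Phi_t\Sigma_t^2\Phi_t^\top,\\\operatorname{cum}(a,\tilde c_\tau,\tilde c_\tau,\tilde c_t,\tilde c_t,a^\top)&=64\,\Gamma_t^\top Y\Gamma_t,&Y&:=\Phi_t\Sigma_t^3\Phi_t^\top.\end{aligned}$$

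Since $\Gamma_t$ has full row rank, these identities give $\Sigma_\tau$, $X$ and $Y$.

*Times $t<\ell$.* By polar decomposition, choose the coordinates of $x_t$ so that $\Phi_t$ is symmetric positive definite. Then

$$\Phi_t=(XY^{-1}XY^{-1}X)^{1/2},\qquad\Sigma_t=\Phi_t^{-1}XY^{-1}X\Phi_t^{-1}.$$

The matrix $\Phi_\ell=A_{2\ell-1}\cdots A_\ell$ is already known. So we obtain $A_t=\Phi_{t+1}^{-1}A_{t+\ell}\Phi_t$. The block of $G_{t+1+\ell}$ that multiplies $u_t$ is $\Phi_{t+1}B_t$, which gives $B_t$. Finally, at all times,

$$W_t=\Sigma_{t+1}-A_t\Sigma_tA_t^\top-\sigma^2B_tB_t^\top.$$

*Sampling error.* The cumulants are fixed polynomials in moments of order at most six of the inputs and costs. There are $\Lambda^{O(1)}$ such moments, and each monomial has second moment at most $\Lambda^{O(1)}$. Median-of-means estimation thus gives all the cumulants to accuracy $\eta'$ from $\Lambda^{O(1)}(\eta')^{-2}\log(1/p)$ episodes.

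Let $\hat G^\top\hat G$ be a nearest positive semidefinite matrix of rank at most $d$ to the estimate of $G_\tau^\top G_\tau$, where $\hat G$ has $d$ rows. This projection at most doubles the Frobenius error. Lemma 5.4 of Tu et al. (2016) states that

$$\min_{O^\top O=I}\|\hat G-OG_\tau\|_F\le\big(2(\sqrt2-1)\big)^{-1/2}\sigma_d(G_\tau)^{-1}\|\hat G^\top\hat G-G_\tau^\top G_\tau\|_F,$$

where $\sigma_d$ denotes the $d$th singular value.

Each remaining formula composes $O(\ell)$ sums, products, inverses, full-rank pseudoinverses and positive definite square roots. All the matrices have norm at most $\Lambda^{O(1)}$, and those that are inverted or square-rooted have least singular value at least $\Lambda^{-O(1)}$. So each formula is $\Lambda^{O(1)}$-Lipschitz within distance $\Lambda^{-O(1)}$ of its true argument. Take $\eta'=\eta\Lambda^{-C'}$ for a large constant $C'$. ∎

### 4.6 A plant in which one frame has lasting value

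Both lower bounds use the plant

$$A_t=I/2,\qquad B_t=Q_t=W_t=\Sigma_0=I,\qquad R_t=I/10.\tag{4.4}$$

It satisfies the assumptions with $\ell=1$ and absolute constants. Let $\mathcal Y=\mathbb R^d\cup\{\bot\}$, let $q_0$ be arbitrary, and let $\mathcal S\subset\mathbb R^d$ be a Borel set. The remaining frames are defined as follows.

- At time $1$, $y_1=x_1$ if $x_1\in\mathcal S$, and $y_1=\bot$ otherwise.
- At times $t\ge2$, $y_t=x_t$ if $\|x_t\|^2\le1.2d$, and $y_t=\bot$ otherwise.

A controller that sees $x_1$ can keep the state in view. One that misses $x_1$ is unlikely ever to see the state.

**Lemma 8.** *There are absolute constants $\eta_0,c_0>0$ such that the following hold for $1/\eta_0\le T\le e^{c_0d}$.*

*(i) If some rule for $u_0$ has $\|u_0\|^2\le\eta_0Td$ and $\Pr(x_1\notin\mathcal S)\le\eta_0$, then $J^*\le1.04\,Td$.*

*(ii) Every policy with $\Pr(x_1\in\mathcal S)\le\eta_0$ has $J(\pi)\ge1.15\,Td$.*

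*Proof.* Choose $c_0$ so that $\Pr(\chi_d^2\le0.96d)$ and $\Pr(\chi_d^2\ge1.2d)$ are both at most $e^{-2c_0d}\le T^{-2}$.

(i) After $u_0$, play $u_t=-y_t/2$ when $y_t\ne\bot$, and $u_t=0$ otherwise. For $t\ge1$ the input cost is at most $\|x_t\|^2/40$, and

$$x_{t+1}=w_t+\tfrac12x_t\mathbb 1\{y_t=\bot\}.$$

Let $\mathcal E$ be the event that $x_1\notin\mathcal S$ or that $\|w_t\|^2>1.2d$ for some $1\le t<T$. Then $\Pr(\mathcal E)\le2\eta_0$, and outside $\mathcal E$ no frame after time $0$ is blank.

On every path, $\|x_t\|\le2^{1-t}\|u_0\|+\sum_{j=0}^t2^{-j}\|w_{t-1-j}\|$, with $w_{-1}=x_0$. The last sum has $L^4$ norm $O(\sqrt d)$. By Cauchy–Schwarz, $\sum_{t=1}^{T-1}\mathbb E[\|x_t\|^2\mathbb 1_{\mathcal E}]=O(\sqrt{\eta_0})\,Td$. The costs of $x_0$, $x_1$ and $u_0$ total $O(\eta_0Td)$. Hence $J\le(1.025+O(\sqrt{\eta_0}))\,Td$.

(ii) Feed the policy the frames $y_0,\bot,\bot,\dots$, and let $x_t^\bot$ be the resulting states under the same noise. Condition on $x_0$, $y_0$ and the policy's random seed. For $t\ge2$, the state $x_t^\bot$ is then Gaussian with covariance $vI$ for some $v\ge5/4$. A noncentral chi-square variable stochastically dominates a central one, so $\Pr(\|x_t^\bot\|^2\le1.2d)\le T^{-2}$.

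With probability at least $1-2\eta_0$, we therefore have $x_1\notin\mathcal S$ and $\|x_t^\bot\|^2>1.2d$ for all $2\le t<T$. On this event the actual trajectory is $x^\bot$. Hence $J(\pi)\ge1.2(1-2\eta_0)(T-2)d$.

Taking $\eta_0$ small proves both claims. ∎

### 4.7 Proof of Theorem 1

(a) The vector $\bar x_t$ is a function of $h_t$, and $\xi_t$ is Gaussian. So the belief lies in $\mathcal B$ almost surely, and Proposition 2 shows that $z_t^\psi$ determines it. The predictions are continuous in $\mathbf u$. Their values at rational inputs thus define an injective Borel map on $\mathcal B$, and such a map has a Borel inverse. The statement about $J^*$ follows because the belief is a sufficient statistic for control (Bertsekas and Shreve, 1978, Chapter 10).

(b) Let $X\sim\mathcal N(0,1)$. On $[-1,1]$, subtract from $\sin(x/2)$ its orthogonal projection, under the Gaussian weight, onto the polynomials of degree at most $2D$. Extend the result by zero and rescale it. This gives an odd function $f:\mathbb R\to[-1,1]$ with

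$$\mathbb E[f(X)X^j]=0\quad(0\le j\le2D),\qquad b:=\mathbb E[f(X)\sin(X/2)]>0.$$

Given $x_0$, let the coordinates of $y_0\in\{\pm1\}^d$ be independent, with $\Pr(y_0^j=\pm1\mid x_0)=(1\pm f(x_0^j))/2$. The posterior of $x_0$ has density $\prod_j(1+y_0^jf(x^j))\varphi_1(x^j)$. Its moments of order at most $2D$ do not depend on $y_0$. So under a degree-$D$ cost-driven policy, $u_0$ is independent of $x_0$.

On the other hand,

$$\mathbb E[e^{ix_1^j}\mid y_0,u_0]=e^{-1/2}\,e^{iu_0^j}\,(e^{-1/8}+iby_0^j).$$

Let $m_0=e^{-5/8}$ and $m_1=e^{-1/2}(e^{-1/4}+b^2)^{1/2}>m_0$. Take

$$\mathcal S=\Big\{x:\ \sum_j\cos x^j\ge\tfrac12(m_0+m_1)d\Big\},\qquad c_D=\min\{c_0,\ (m_1-m_0)^2/8\}.$$

The rule $u_0^j=-\arg(e^{-1/8}+iby_0^j)$ has $\|u_0\|^2\le\pi^2d/4$. Under it, given $y_0$, the variables $\cos x_1^j$ are independent with mean $m_1$. Hoeffding's inequality gives $\Pr(x_1\notin\mathcal S)\le e^{-c_Dd}\le1/T$.

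If instead $u_0$ is independent of $x_0$, then given $u_0$ these variables are independent with means at most $m_0$. In that case $\Pr(x_1\in\mathcal S)\le1/T$. For $T_0\ge3/\eta_0$, Lemma 8 now gives the claimed gap.

Finally, let $\psi$ be concave and nondecreasing, and let $\lambda=\lim_{c\to\infty}\psi(c)/c$. Then $\psi_0(c)=\psi(c)-\lambda c$ is nondecreasing and $o(c)$. Part (a) applies unless $\psi$ is affine on $(0,\infty)$. In that case part (b) applies with $D=1$, since state costs are almost surely positive. ∎

### 4.8 Proof of Theorem 2

We prove a gap of $9\varepsilon$ with failure probability $3p$. Running the algorithm with $\varepsilon/9$ and $p/3$ then gives the theorem.

Choose $C_0,C_1,C_2,\iota,\delta$ in this order, so that the lemmas apply to every plant within a small constant distance of $\theta$. Such plants satisfy Assumptions 1–3 with slightly worse constants. In particular, perturbing each $A_t$ by at most $\eta$ gives transition matrices of norm at most $\alpha(\rho+\alpha\eta)^{t-s}$.

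Next choose $\eta=\Lambda^{-C_4}$ so small that the two bounds in Lemma 4 are at most $\delta/2$ and $\varepsilon$. Let $\mathcal U$ be an $\eta$-net of the input ball with $|\mathcal U|\le(3U/\eta)^{d_u}$.

**Identification of the plant.** By Lemma 7, with probability at least $1-p$ the estimate $\hat\theta$ is within $\eta$ of $\theta$ in suitable orthogonal coordinates. Condition on the first batch, and express the true plant and sensor in those coordinates. This changes no observable quantity.

Consider the *surrogate system*, which consists of $\hat\theta$ and the true sensor. The algorithm knows the plant of this system exactly.

**Recovery of the representation.** The excess squared loss of a fixed $F$ over $F_t^*$ is bounded by one in absolute value. Its mean is $\|F-F_t^*\|_{L^2}^2$, and its variance is at most four times its mean. Bernstein's inequality and a union bound give, with probability at least $1-p$ and for all $t<T$,

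$$\|\hat F_t-F_t^*\|_{L^2}^2=O\Big(\Lambda^{-2C}+\frac{\log(T|\mathcal F|/p)}n\Big)\le\delta^2/4$$

for large $C$. In either system, the $L^1$ distance from $\hat F_t$ to that system's regression function equals

$$\sup_{|f|\le1}\mathbb E\big[f(y_t,\mathbf u_t)\big(\hat F_t(y_t,\mathbf u_t)-e^{-\tilde c_{t+\ell}/2}\big)\big].$$

By Lemma 4, this distance is at most $\delta$ in the surrogate system. The true frame laws are also within $\delta$ of the surrogate ones. Hence Lemmas 5 and 6 apply to the surrogate system, with $\mu_t'$ equal to the true frame law.

**Planning.** Let $\pi\in\Pi_U$ be the policy given by Lemma 3 for the true system, and let $\pi'$ round its inputs to $\mathcal U$. On the event of Lemma 6,

$$\begin{aligned}J_\theta(\hat\pi)&\le J_{\hat\theta}(\hat\pi)+\varepsilon&&\text{(Lemma 4)}\\&\le J_0+\hat J(\hat\pi)+3\varepsilon&&\text{(Lemma 5)}\\&\le J_0+\hat J(\pi')+4\varepsilon&&\text{(Lemma 6)}\\&\le J_{\hat\theta}(\pi')+6\varepsilon&&\text{(Lemma 5)}\\&\le J_\theta(\pi)+7\varepsilon\le J^*+9\varepsilon&&\text{(Lemmas 4 and 3)},\end{aligned}$$

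where $J_0$ is computed for $\hat\theta$. Each batch requires at most $\Lambda^{O(1)}\log(|\mathcal F|/p)$ episodes. ∎

### 4.9 Proof of Theorem 3

Let $\mathcal Z$ be a maximal $5\sqrt d$-separated subset of the ball of radius $\sqrt{\eta_0Td}$ around the origin. Comparing volumes gives

$$(\eta_0T/25)^{d/2}\le|\mathcal Z|\le T^d.$$

For $v\in\mathcal Z$, use the sensor of §4.6 with $y_0=\bot$ and $\mathcal S_v=\{x:\|x-v\|\le2\sqrt d\}$. These balls are disjoint. The predictors for all $v$ and $t$ form a class of size at most $T^{d+1}$.

The input $u_0=v$ misses $\mathcal S_v$ with probability $\Pr(\frac54\chi_d^2>4d)\le\eta_0$. By Lemma 8, a policy within $Td/10$ of optimal for sensor $v$ must therefore have $\Pr(x_1\in\mathcal S_v)>\eta_0$.

Run the learner against the sensor with $\mathcal S=\emptyset$, and use the same randomness for all sensors. In this run, the $n$ training values of $x_1$ hit at most $n$ of the balls. For every other $v$, the learner sees identical data under sensor $v$ and returns the same policy.

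That policy's law of $x_1$ does not depend on $v$, and it gives probability more than $\eta_0$ to at most $1/\eta_0$ of the balls. For a uniformly random $v$, the probability of success is thus at most $(n+1/\eta_0)/|\mathcal Z|$. This is at most $1/2$ when $n\le T^{d/3}$ and $T_0$ is large enough. ∎

## 5 Concluding remarks

Expected quadratic costs give a sufficient state in LQG control because the belief is determined by its mean. For general sensors no finite set of cost moments suffices, while a single non-affine concave increasing transform of the cost does. With the exponential transform, regression on single frames learns a near-optimal dual controller.

The results have three limitations. Theorem 2 concerns samples only, and the lookahead (3.3) takes time exponential in $T$. Its exponent depends on the conditioning of the plant, and we have proved it only for the exponential transform. Finally, we require $Q_t\succ0$. Under the weaker cost observability condition of Tian et al. (2022), the natural target is a transform of the cumulative cost, and we leave that case open.
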